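# Sharp residual bounds for conjugate gradients with indefinite preconditioning of saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study, in exact arithmetic, the residual of the conjugate gradient method with the indefinite (constraint) preconditioner. The saddle point system is symmetric, its constraints are homogeneous, and its leading block is positive definite on the constraint null space. A report of Rozložník and Simoncini states that the residual decreases at the Chebyshev rate whenever scaling places the unit eigenvalue in the spectral interval of the reduced matrix. We show that this condition is not sufficient. We replace the estimate by the exact worst-case residual, for given spectral bounds, at every step and for every scalar scaling. The best scaling fixed in advance yields only the steepest descent factor. A random scaling recovers the Chebyshev bound in geometric mean, up to a factor of order $\sqrt k$ at step $k$ which no scaling can avoid in the worst case. Finally, a sufficiently large scaling parameter and one additional decoupled unknown give the Chebyshev rate deterministically, with no change to the recurrence.

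## 1. Introduction

Our subject is the iterative solution of

$$
M\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\0\end{bmatrix},
\qquad M=\begin{bmatrix}A&B\\B^T&0\end{bmatrix}, \tag{1.1}
$$

where $B$ is $n\times m$ of full column rank, and $A$ is symmetric and positive definite on $\mathcal N(B^T)$. Such systems occur in constrained optimization and in mixed finite element methods [3]. A common approach [11, 12] is to run the preconditioned conjugate gradient method (PCG) with the indefinite matrix

$$
P=\begin{bmatrix}\sigma I&B\\B^T&0\end{bmatrix},\qquad \sigma>0. \tag{1.2}
$$

We call $\sigma$ the *scaling*, because the same relative residuals are obtained by dividing $A$ by $\sigma$ and using the identity as the leading block of $P$.

Let the columns of $Z$ be an orthonormal basis of $\mathcal N(B^T)$, let $[\alpha,\beta]\subset(0,\infty)$ contain the spectrum of $H=Z^TAZ$, and put

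$$
\kappa=\frac\beta\alpha,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

The first block $x_k$ of the PCG iterate is a CG iterate for $H$, so its energy error decreases at least like $q^k$ for every $\sigma$ [7, 12]. This equivalence was extended to other Krylov methods and to regularized systems in [5, 6, 8]. It controls only a seminorm of the residual $r_k$ and does not bound the error in $y_k$. One can repair $y_k$ by a least squares correction [13], or alter the recurrence by a residual update [7]. In both cases the residual becomes that of CG for $H$.

The residual of the unaltered recurrence was analyzed by Rozložník and Simoncini [13], who also showed that this recurrence coincides with simplified BiCG. With $\alpha,\beta$ the extreme eigenvalues of $H$, their main estimate [13, (8.4)] reads

$$
\frac{\|r_k\|}{\|r_0\|}\le 2\gamma q^k\qquad\text{if }\sigma\in[\alpha,\beta], \tag{1.3}
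$$

where $\gamma$ bounds the condition number of an eigenvector basis of the leading block of $MP^{-1}$. We shall see that (1.3) can fail even when $\gamma=1$. We know of no later work that determines how this residual depends on the scaling.

In this paper we determine that dependence, without assuming diagonalizability. Worst cases are taken over problems of all sizes with given bounds on the spectra of $A$ and $H$, and the constants may depend on those bounds.

(i) For every $\sigma>0$ and $k\ge1$, the worst-case relative residual equals $\Gamma\rho^{k-1}$, where $\rho=\max\{|1-\sigma/\alpha|,|1-\sigma/\beta|\}$ and $\Gamma$ is explicit. It tends to zero if and only if $\sigma<2\alpha$, and the smallest value of $\rho$ is $(\kappa-1)/(\kappa+1)$.

(ii) For a suitable random $\sigma\in[\alpha,\beta]$, the geometric mean of the relative residual is $O(\sqrt k\,q^k)$ on every problem. No scaling improves this order in the worst case, even one chosen with full knowledge of the problem.

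(iii) Another random scaling gives a relative residual $O(ke^{-k/(8\sqrt\kappa)})$, at any prescribed step up to termination, with probability at least $1/\log(18\kappa^{3/2})$. For large $k$, the order $1/\log\kappa$ is optimal among distributions chosen independently of the problem.

(iv) If $\sigma$ is large enough ($\sigma\ge2\|A\|$ suffices for positive definite $A$) and one decoupled equation is appended to (1.1), the relative residual is at most $2\sqrt{2\sigma/\alpha}\,q^{k-1}$.

Section 2 derives the residual formula on which the analysis rests. Fixed scalings are treated in section 3, random scalings in sections 4 and 5, and the bordered system in section 6. Section 7 summarizes the results.

Throughout, arithmetic is exact and the starting approximation is zero. We write $\|\cdot\|$ for the 2-norm, $\|v\|_H^2=v^THv$, and $[v;w]$ for stacked vectors. We set $\Pi=I-ZZ^T$ and $u=Z^Tf$. For a polynomial $\phi$, the divided difference $\phi[\lambda,\sigma]=(\phi(\lambda)-\phi(\sigma))/(\lambda-\sigma)$ is regarded as a polynomial in $\lambda$.

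## 2. Indefinite preconditioning and the residual

Fix numbers $a\le\alpha<\beta\le b$ with $\alpha>0$. We call a problem (1.1) *admissible* if the spectrum of $A$ lies in $[a,b]$, the spectrum of $H$ lies in $[\alpha,\beta]$, and $u\ne0$. The positive definite setting of [13] corresponds to $a>0$, but we do not require this.

Suppose that CG for $Hv=u$ terminates at step $\ell$. For $k\le\ell$ its residual is $\phi_k(H)u$, where

$$
\phi_k(\lambda)=\prod_{j=1}^k(1-\lambda/\theta_j)
$$

and $\theta_1,\dots,\theta_k\in[\alpha,\beta]$ are the Ritz values at step $k$. These residuals are mutually orthogonal, and $\phi_k$ minimizes $\|\phi(H)u\|_{H^{-1}}$ among polynomials of degree at most $k$ with $\phi(0)=1$ [9]. None of these quantities depends on $\sigma$. We first recall the known reduction [7, 12, 13] in the form we need.

**Lemma 2.1.** *PCG for (1.1)–(1.2) is well defined up to step $\ell$, and $x_k$ is $Z$ times the $k$th CG iterate for $Hv=u$. Moreover,*

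$$
r_k=[\phi_k(G)f;0],\qquad G=\sigma I+(A-\sigma I)ZZ^T, \tag{2.1}
$$

*and every polynomial $\phi$ satisfies*

$$
\phi(G)f=\phi(\sigma)f+(A-\sigma I)Z\,\phi[H,\sigma]u. \tag{2.2}
$$

*Proof.* Direct calculation gives

$$
P^{-1}[s;0]=[\sigma^{-1}ZZ^Ts;\,(B^TB)^{-1}B^Ts],\qquad MP^{-1}[s;0]=[\sigma^{-1}Gs;0].
$$

By induction, the residuals and search directions have the form $r_k=[s_k;0]$ and $p_k=P^{-1}[d_k;0]$, with $s_0=d_0=f$. Hence $r_k^TP^{-1}r_k=\sigma^{-1}\|Z^Ts_k\|^2$ and $p_k^TMp_k=\sigma^{-2}\|Z^Td_k\|_H^2$, and the recurrence becomes

$$
s_{k+1}=s_k-\frac{\|Z^Ts_k\|^2}{\|Z^Td_k\|_H^2}\,Gd_k,\qquad
d_{k+1}=s_{k+1}+\frac{\|Z^Ts_{k+1}\|^2}{\|Z^Ts_k\|^2}\,d_k.
$$

Since $Z^TG=HZ^T$, multiplication by $Z^T$ gives the CG recurrence for $Hv=u$. This proves (2.1) and the statement about $x_k$. Expanding $\phi$ about $\sigma$ and using $(G-\sigma I)^j=(A-\sigma I)Z(H-\sigma I)^{j-1}Z^T$ for $j\ge1$ proves (2.2). □

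At step $\ell$ the method stops, because $r_\ell^TP^{-1}r_\ell=0$, although $r_\ell$ need not vanish.

The next result replaces the eigenvectors of $G$, which may be ill conditioned or fail to form a basis, by orthonormal Ritz vectors. Define

$$
\eta(\theta)=\frac{\sqrt{(b-\theta)(\theta-a)}}{\theta},\qquad
\Lambda=\max_{\theta\in[\alpha,\beta]}\eta(\theta).
$$

If $a>0$, then $\Lambda\le(b-a)/(2\sqrt{ab})$.

**Proposition 2.2.** *For an admissible problem and $1\le k\le\ell$, there are weights $\omega_j\ge0$, independent of $\sigma$ and with sum one, such that*

$$
\frac{\|r_k\|^2}{\|r_0\|^2}\le
\sum_{j=1}^k\omega_j\Big[(1-\sigma/\theta_j)^2+\eta(\theta_j)^2\Big]\prod_{i\ne j}(1-\sigma/\theta_i)^2. \tag{2.3}
$$

*In particular, if $\sigma$ is not a Ritz value, then*

$$
\frac{\|r_k\|}{\|r_0\|}\le|\phi_k(\sigma)|\sqrt{1+\Lambda^2S(\sigma)},\qquad
S(\sigma)=\sum_{j=1}^k\frac{\omega_j}{(1-\sigma/\theta_j)^2}. \tag{2.4}
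$$

*Proof.* Let $V$ be an orthonormal basis of $Z\,\mathrm{span}\{u,\dots,H^{k-1}u\}$ such that $V^TAV=\Theta=\mathrm{diag}(\theta_j)$. Put $c=V^Tf$ and $W=AV-V\Theta$. For every polynomial $\psi$ of degree less than $k$ we have $Z\psi(H)u=V\psi(\Theta)c$. In particular, $Zu=Vc$.

Apply this identity to $\psi=\phi_k[\cdot,\sigma]$ in (2.2). Since $(A-\sigma I)V=V(\Theta-\sigma I)+W$ and $\phi_k(\Theta)=0$, we obtain

$$
\phi_k(G)f=\phi_k(\sigma)\,\Pi f+W\phi_k[\Theta,\sigma]c,\qquad
\phi_k[\theta_j,\sigma]=-\frac1{\theta_j}\prod_{i\ne j}(1-\sigma/\theta_i). \tag{2.5}
$$

The matrix $(bI-A)(A-aI)$ is positive semidefinite, so

$$
W^TW=V^TA^2V-\Theta^2\preceq(bI-\Theta)(\Theta-aI).
$$

With $\omega_j=c_j^2/\|c\|^2$, it follows that

$$
\|r_k\|\le|\phi_k(\sigma)|\,\|\Pi f\|
+\Big(\sum_j\omega_j\eta(\theta_j)^2\prod_{i\ne j}(1-\sigma/\theta_i)^2\Big)^{1/2}\|c\|.
$$

The Cauchy–Schwarz inequality and $\|\Pi f\|^2+\|c\|^2=\|r_0\|^2$ give (2.3). Factoring out $\phi_k(\sigma)^2$ gives (2.4). □

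## 3. Conjugate gradients and fixed scaling

We begin with an example that can be checked by hand. Let

$$
A=\mathrm{diag}(1/11,\ 1/10,\ 2,\ 1),\qquad B=e_4,\qquad f=[1;1;1;1],\qquad\sigma=1.
$$

Here $\sigma$ is interior to $[\alpha,\beta]=[1/11,2]$. The matrix $G=A$ is symmetric, so one may take $\gamma=1$ in (1.3), whose right-hand side is then less than $2$. However, $\phi_3(1)=(1-11)(1-10)(1-\tfrac12)=45$, so $\|r_3\|/\|r_0\|=22.5$.

The derivation of (1.3) applies the Chebyshev estimate to $\max_{[\alpha,\beta]}|\phi_k|$. But CG minimizes a weighted sum over the eigenvalues of $H$, and its polynomial can be large between them. The correct quantities are

$$
\rho=\max_{\theta\in[\alpha,\beta]}|1-\sigma/\theta|,\qquad
\Gamma=\max_{\theta\in[\alpha,\beta]}\sqrt{(1-\sigma/\theta)^2+\eta(\theta)^2}.
$$

To show that they are sharp we steer the Ritz values through the starting vector, in the spirit of Scott [14].

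**Proposition 3.1.** *Let $\sigma>0$. Every admissible problem satisfies*

$$
\|r_k\|\le\Gamma\rho^{k-1}\|r_0\|,\qquad1\le k\le\ell. \tag{3.1}
$$

*Conversely, for every $K\ge1$ and $\varepsilon\in(0,1)$ there is an admissible problem with $m=1$ and $\ell>K$ such that*

$$
\|r_k\|\ge(1-\varepsilon)\Gamma\rho^{k-1}\|r_0\|\qquad\text{for all }1\le k\le K. \tag{3.2}
$$

*Proof.* The bound (3.1) is immediate from (2.3).

For the converse, let $\lambda_1$ attain the maximum defining $\Gamma$. Choose $\lambda_2,\dots,\lambda_{K+1}\in[\alpha,\beta]$ close to a point attaining $\rho$, with $\lambda_1,\dots,\lambda_{K+1}$ distinct. Put $n=K+2$, $B=e_n$, and

$$
A=\mathrm{diag}(\lambda_1,\dots,\lambda_{K+1},\,a+b-\lambda_1)+\lambda_1\eta(\lambda_1)\,(e_1e_n^T+e_ne_1^T).
$$

The block of $A$ in the coordinates $1$ and $n$ has trace $a+b$ and determinant $ab$, so its eigenvalues are $a$ and $b$. Also $H=\mathrm{diag}(\lambda_1,\dots,\lambda_{K+1})$. Take

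$$
f=[\xi;\ \xi\delta;\ \dots;\ \xi\delta^K;\ \xi'],\qquad \xi^2+\xi'^2=1,\quad\xi\ne0,\quad\delta>0.
$$

This problem is admissible, and $\ell=K+1$.

Fix $k\le K$ and let $\delta\to0$. Comparing $\phi_k$ with $\prod_{i\le k}(1-\lambda/\lambda_i)$ in the minimization property gives

$$
\sum_{i=1}^{K+1}\delta^{2(i-1)}\phi_k(\lambda_i)^2/\lambda_i=O(\delta^{2k}).
$$

Thus $\phi_k(\lambda_i)\to0$ for $i\le k$. Since $\phi_k(0)=1$, interpolation shows that $\phi_k\to\prod_{i\le k}(1-\lambda/\lambda_i)$ coefficientwise. By (2.2), the last component of $\phi_k(G)f$ is $\phi_k(\sigma)\xi'+\lambda_1\eta(\lambda_1)\phi_k[\lambda_1,\sigma]\xi$. It converges to

$$
\big[(1-\sigma/\lambda_1)\xi'-\eta(\lambda_1)\xi\big]\prod_{i=2}^k(1-\sigma/\lambda_i),
$$

while $\|f\|\to1$. We can choose $(\xi,\xi')$ so that the bracket is arbitrarily close to $\Gamma$. We can choose the $\lambda_i$ so that the modulus of the product is arbitrarily close to $\rho^{k-1}$ for every $k\le K$. Taking $\delta$ small then proves (3.2). □

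**Corollary 3.2.** *The supremum of $\|r_k\|/\|r_0\|$ over admissible problems with $\ell\ge k$ tends to zero as $k\to\infty$ if and only if $\sigma<2\alpha$. Moreover,*

$$
\Gamma\ge\rho\ge\frac{\kappa-1}{\kappa+1},
$$

*and the second inequality is an equality exactly when $\sigma=\sigma_*=2\alpha\beta/(\alpha+\beta)$.*

*Proof.* The definitions give $\Gamma\ge\rho$. Also $\rho=1-\sigma/\beta$ for $\sigma\le\sigma_*$, and $\rho=\sigma/\alpha-1$ for $\sigma\ge\sigma_*$. □

In the normalization $\sigma=1$ of [13], the condition for guaranteed convergence is therefore $\alpha>1/2$, rather than $1\in[\alpha,\beta]$. All scalings $\sigma<\alpha$ are safe, although (1.3) excludes them. For $\kappa>2$, the scaling $\sigma=\beta$, which (1.3) allows, permits growth like $(\kappa-1)^k$. Whatever $\sigma$ is fixed, some admissible problem needs at least $\frac12(\kappa-1)\log(1/\varepsilon)$ steps to reach a relative residual $\varepsilon$.

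These conclusions persist if $\alpha$ and $\beta$ must be eigenvalues of $H$, since they can be appended as decoupled diagonal entries with zero right-hand side. Every $\sigma\in[\alpha,\beta]$ is then a Rayleigh quotient of $H$, the type of scaling recommended in [13, section 9]. A preliminary scaling by the diagonal of $A$ does not help in the worst case either. An orthogonal change of the variable $x$ makes that diagonal constant and preserves the residual norms.

The upper bound also applies to the systems mentioned at the end of [13], in which the zero blocks of $M$ and $P$ are replaced by $-C$, with $C\succeq0$ and $C+B^TB\succ0$. Assume $a>0$ and $\sigma\in[a,b]$. Following the reformulation in [6], write $\sigma C=FF^T$ and consider (1.1) with the data $\mathrm{diag}(A,\sigma I)$, $[B;F^T]$ and $[f;0]$. Eliminating the added unknowns shows that the inverses of the two preconditioners have the same leading $n\times n$ block, say $Q$.

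In both problems the residuals vanish outside their first $n$ components. On such vectors, $MP^{-1}$ acts as $I+(A-\sigma I)Q$, and the bilinear form used by PCG is given by $Q$. The residuals therefore coincide, and (3.1) holds with $[\alpha,\beta]=[a,b]$.

## 4. Random scaling

The examples in Proposition 3.1 are built after $\sigma$ has been fixed. We now draw $\sigma$ once, before the iteration starts, according to

$$
\frac1\sigma=\frac{\alpha^{-1}+\beta^{-1}}2+\frac{\alpha^{-1}-\beta^{-1}}2\cos\vartheta,
\qquad\vartheta\text{ uniform on }[0,2\pi]. \tag{4.1}
$$

Thus $1/\sigma$ has an arcsine distribution. The constancy of the logarithmic potential of this distribution has been used to accelerate gradient descent by random step lengths [1, 10]. Here the step lengths are those of CG, and the random quantity is the point at which the residual polynomial is evaluated. We must also control the poles of $S$ in (2.4), which is the purpose of the next lemma.

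Below, $z=e^{i\vartheta}$. We use repeatedly that $\mathbb E\log|z-w|=0$ for $|w|\le1$.

**Lemma 4.1.** *Let $N\ge2$, $|\zeta_j|=1$, $w_j\ge0$ and $\sum_{j=1}^Nw_j=1$. Then*

$$
\mathbb E\log\sum_{j=1}^N\frac{w_j}{|z-\zeta_j|^2}\le\log\frac{e(N+1)}2.
$$

*Proof.* For $0<R<1$ we have $|z-R\zeta_j|^2=(1-R)^2+R|z-\zeta_j|^2$. Hence

$$
Q_j=\frac{|z-R\zeta_j|^2}{R|z-\zeta_j|^2}\ge1,
\qquad
\sum_j\frac{w_j}{|z-\zeta_j|^2}\le R\Big(\prod_jQ_j\Big)\sum_j\frac{w_j}{|z-R\zeta_j|^2}.
$$

Now $\mathbb E\log Q_j=-\log R$ and $\mathbb E|z-R\zeta_j|^{-2}=1/(1-R^2)$. By Jensen's inequality, the expectation in the statement is at most $\log\big(R^{1-N}/(1-R^2)\big)$. Take $R^2=(N-1)/(N+1)$, for which $R^{1-N}\le e$. □

**Proposition 4.2.** *Let $\sigma$ be drawn from (4.1). For every admissible problem and $1\le k\le\ell$,*

$$
\exp\mathbb E\log\frac{\|r_k\|}{\|r_0\|}\le9(1+2\Lambda)\sqrt k\,q^{k-1}. \tag{4.2}
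$$

*Proof.* Write $1/\theta_j$ in the form (4.1) with an angle $\vartheta_j$, and set $\zeta_j=e^{i\vartheta_j}$. Since $(\kappa+1)/(\kappa-1)=(q+q^{-1})/2$,

$$
|1-\sigma/\theta_j|=\frac{2|\cos\vartheta-\cos\vartheta_j|}{q+q^{-1}+2\cos\vartheta}
=q\,\frac{|z-\zeta_j|\,|z-\bar\zeta_j|}{|1+qz|^2}. \tag{4.3}
$$

It follows that $\mathbb E\log|\phi_k(\sigma)|=k\log q$, wherever the Ritz values lie in $[\alpha,\beta]$.

Put $\Sigma=\frac12\sum_j\omega_j\big(|z-\zeta_j|^{-2}+|z-\bar\zeta_j|^{-2}\big)$. The triangle inequality gives $|z-\zeta_j|+|z-\bar\zeta_j|\ge|z-\bar z|=|z^2-1|$. Therefore

$$
\frac1{|z-\zeta_j|^2|z-\bar\zeta_j|^2}\le\frac2{|z^2-1|^2}\Big(\frac1{|z-\zeta_j|^2}+\frac1{|z-\bar\zeta_j|^2}\Big).
$$

By (4.3) and $|1+qz|\le2$, we get $S\le64q^{-2}\Sigma/|z^2-1|^2$. Since $\Sigma\ge1/4$, we also have $1\le16\Sigma/|z^2-1|^2$. Consequently,

$$
1+\Lambda^2S\le\frac{16(1+2\Lambda)^2}{q^2}\,\frac{\Sigma}{|z^2-1|^2}.
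$$

Lemma 4.1 with $N=2k$ gives $\mathbb E\log\Sigma\le\log(3ek/2)$, and $\mathbb E\log|z^2-1|=0$. The result follows from (2.4), because $4\sqrt{3e/2}<9$. □

Both $q^k$ and $\sqrt k$ are needed in (4.2). In fact, a single problem forces this order for all scalings at once.

**Proposition 4.3.** *For every $K\ge1$ there is an admissible problem with $\ell>K$ such that*

$$
\|r_k\|\ge\tfrac12\sqrt k\,q^k\|r_0\|\qquad\text{for all }\sigma>0\text{ and }1\le k\le K.
$$

*Proof.* Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind. Let $X$ be the diagonal matrix of the zeros of $T_{K+1}$, put $Y=(I-X^2)^{1/2}$, and let all entries of $u$ equal $(K+1)^{-1/2}$. Take

$$
A=\frac{\alpha+\beta}2I+\frac{\beta-\alpha}2\begin{bmatrix}-X&Y\\Y&X\end{bmatrix},\qquad
B=\begin{bmatrix}0\\I\end{bmatrix},\qquad f=\begin{bmatrix}u\\0\end{bmatrix}.
$$

The eigenvalues of $A$ are $\alpha$ and $\beta$, so the problem is admissible. Also $\ell=K+1$ and $\|r_0\|=1$.

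By Gauss–Chebyshev quadrature, $u^T\psi(X)u=\pi^{-1}\int_0^\pi\psi(\cos t)\,dt$ whenever $\deg\psi\le2K+1$. Orthogonality of the CG residuals therefore gives

$$
\phi_k(\lambda)=\frac{T_k(\chi(\lambda))}{T_k(\chi(0))},\qquad\chi(\lambda)=\frac{\alpha+\beta-2\lambda}{\beta-\alpha}.
$$

Put $\xi=\chi(\sigma)$. By (2.2),

$$
T_k(\chi(0))\,\phi_k(G)f=\big[T_k(X)u;\ -Y\,T_k[X,\xi]u\big].
$$

The three-term recurrence gives, by induction,

$$
T_k[X,\xi]=U_{k-1}(X)+2\sum_{j=1}^{k-1}T_j(\xi)\,U_{k-1-j}(X).
$$

By the quadrature formula, the vectors $YU_j(X)u$ with $j<k$ are mutually orthogonal. They have squared norm $1/2$, as does $T_k(X)u$. Hence

$$
T_k(\chi(0))^2\|r_k\|^2=1+2\sum_{j=1}^{k-1}T_j(\xi)^2. \tag{4.4}
$$

For $|\xi|\ge1$, the right-hand side is at least $2k-1$. For $|\xi|=\cos t$ with $0<t\le\pi/2$, it equals

$$
\frac{2k-1}2+\frac{\sin(2k-1)t}{2\sin t}.
$$

The last term can be negative only if $t>\pi/(2k-1)$, and then $\sin t>2/(2k-1)$. Thus (4.4) is always at least $(2k-1)/4\ge k/4$. Finally, $T_k(\chi(0))=(q^k+q^{-k})/2\le q^{-k}$. □

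## 5. The probability of a good scaling

A geometric mean does not say how often an individual run converges quickly. For this we need a lower bound on the size of the set where $\phi_k$ is small. We obtain one from the exponential representation of analytic functions with positive imaginary part [2].

**Lemma 5.1.** *Let $\phi(t)=\prod_{j=1}^k(1-t/\theta_j)$ with $\theta_j\in[\alpha,\beta]$. For $\mu>0$, put $E=\{t>0:|\phi(t)|<e^{-\mu k}\}$. Then*

$$
\int_E\frac{dt}t\ge\log\frac{\log2}{\mu\sqrt{1+\kappa}}.
$$

*Proof.* Using principal logarithms, define

$$
\Psi(w)=1+\frac1{\mu k}\sum_{j=1}^k\log(1-w/\theta_j).
$$

In the upper half-plane $\operatorname{Im}\Psi<0$, so $-\log\Psi$ is analytic there, with imaginary part in $(0,\pi)$. This bounded harmonic function is the Poisson integral of its boundary values $\pi v(t)$, where $0\le v\le1$. Thus

$$
-\log\Psi(w)=\text{const}+\int_{\mathbb R}v(t)\Big(\frac1{t-w}-\frac t{1+t^2}\Big)dt. \tag{5.1}
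$$

On the real axis, $\operatorname{Re}\Psi(t)=1+\log|\phi(t)|/(\mu k)$. This is negative exactly on $E$ and has finitely many zeros. Moreover, $\Psi$ is real on $(-\infty,\alpha)$. Hence, almost everywhere,

$$
v=0\ \text{ on }(-\infty,\alpha)\setminus E,\qquad v\le\tfrac12\ \text{ on }(\alpha,\infty)\setminus E.
$$

The set $E$ is bounded away from zero, so (5.1) extends to $w=0$ and $w=-\beta$. Subtracting these two values and using $\Psi(0)=1$ gives

$$
\log\Psi(-\beta)=\int_0^\infty v(t)\Big(\frac1t-\frac1{t+\beta}\Big)dt
\le\int_E\frac{dt}t+\frac12\log(1+\kappa).
$$

Since $\theta_j\le\beta$, we have $\Psi(-\beta)\ge(\log2)/\mu$, and the result follows. □

**Proposition 5.2.** *Draw $\sigma$ from $[\alpha/(9\sqrt\kappa),\,2\beta]$ so that $\log\sigma$ is uniformly distributed. For every admissible problem and each fixed $1\le k\le\ell$,*

$$
\|r_k\|\le(1+6k\Lambda)\,e^{-k/(8\sqrt\kappa)}\|r_0\| \tag{5.2}
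$$

*with probability at least $1/\log(18\kappa^{3/2})$.*

*Proof.* Apply Lemma 5.1 to $\phi_k$ with $\mu=1/(8\sqrt\kappa)$. It gives $\int_Edt/t\ge\log(4\sqrt2\log2)$.

The set $E$ lies in the sampling interval. Indeed, for $t\ge2\beta$ every factor of $\phi_k(t)$ has modulus at least one. For $0<t\le\alpha/(9\sqrt\kappa)$ every factor is at least $1-8\mu/9\ge(1+\mu)^{-1}\ge e^{-\mu}$.

Remove from $E$ the $k$ intervals on which $|1-t/\theta_j|<1/(6k)$. Their total measure with respect to $dt/t$ is at most $2k\operatorname{artanh}(1/(6k))\le\log(7/5)$. Since $4\sqrt2\log2>7e/5$, the remaining set has measure greater than one. On this set $S\le36k^2$, so (2.4) gives (5.2). The whole sampling interval has measure $\log(18\kappa^{3/2})$. □

Given $\varepsilon\in(0,1)$, take $k=\lceil16\sqrt\kappa\log((1+36\Lambda\sqrt\kappa)/\varepsilon)\rceil$. The right-hand side of (5.2) is then at most $\varepsilon\|r_0\|$. If $k\le\ell$, independent runs of $k$ steps reach this tolerance after at most $\log(18\kappa^{3/2})$ runs on average. If $k>\ell$, the first run ends with the exact $x$, and the least squares correction [13, (8.5)] gives $y$. Up to logarithmic factors, randomization thus replaces the factor $\kappa$ in the iteration count of section 3 by $\sqrt\kappa$.

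We next show that the order of the success probability is optimal.

**Proposition 5.3.** *For every $c>0$ there is a constant $c'$, depending only on $c$, with the following property. If $k$ is sufficiently large in terms of $c$ and $\kappa$, then for every probability distribution of $\sigma>0$ there is an admissible problem with $\ell\ge k$ such that*

$$
\Pr\big(\|r_k\|\le e^{-ck/\sqrt\kappa}\|r_0\|\big)\le\frac{c'}{\log\kappa}.
$$

*Proof.* By homogeneity we may take $\alpha=1$ and $\beta=\kappa$. For $w\ge4v>0$, let $\nu_{v,w}$ be the arcsine distribution on $[v,w]$. Its classical potential is

$$
\Phi_{v,w}(\sigma):=\int\log|1-\sigma/\theta|\,d\nu_{v,w}(\theta)=g(\sigma)-g(0),
\qquad
g(t)=\operatorname{arcosh}\max\Big\{1,\frac{|2t-v-w|}{w-v}\Big\}.
$$

Here $g(0)=2\operatorname{artanh}\sqrt{v/w}\le3\sqrt{v/w}$ and $g(\sigma)\ge\log^+(\sigma/w)$, where $\log^+=\max\{\log,0\}$. Also $\int\theta^{-1}d\nu_{v,w}=(vw)^{-1/2}$, and $\log(1-t)\ge-2t$ on $[0,1/2]$. Therefore

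$$
\begin{aligned}
\Phi_{v,w}(\sigma)&\ge\log^+(\sigma/w)-3\sqrt{v/w} &&\text{for }\sigma>0,\\
\Phi_{v,w}(\sigma)&\ge-2\sigma/\sqrt{vw} &&\text{for }0<\sigma\le v/2.
\end{aligned} \tag{5.3}
$$

Fix an integer $J\ge3$ with $560\cdot2^{-J}\le c/2$, and put $L=\lfloor\log_4\kappa\rfloor-J-1$. By enlarging $c'$, we may assume that $\kappa$ is so large that $L\ge\frac12\log_4\kappa\ge1$. A point belongs to at most $J+1$ of the intervals

$$
\Omega_j=(4^{j+2},\,4^{j+J+3}),\qquad 1\le j\le L.
$$

We can therefore fix $j$ with $\Pr(\sigma\in\Omega_j)\le(J+1)/L$. Put $\tau=4^{j+J}\le\kappa/4$, and consider the following measure on $[1,\kappa]$:

$$
\sqrt\kappa\,\nu_{\tau,\kappa}+3\sqrt\tau\,\nu_{\tau,4\tau}+\frac{80}{\sqrt\tau}\sum_{i=1}^j4^i\,\nu_{1,4^i}. \tag{5.4}
$$

We bound the integral of $\log|1-\sigma/\theta|$ against (5.4) for $\sigma\notin\Omega_j$, using (5.3). For $\sigma\ge64\tau$, the first two terms contribute at least $3\sqrt\tau(\log16-5/2)>0$. For $\sigma\le4^{j+2}\le\tau/2$, they contribute at least $-5\sigma/\sqrt\tau$. The last term always contributes at least

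$$
\frac{80}{\sqrt\tau}\sum_{i=1}^j4^i\log^+(\sigma/4^i)-480\cdot2^{-J}.
$$

If $16\le\sigma\le4^{j+2}$, an index $i$ with $4^{i+1}\le\sigma\le4^{i+2}$ contributes at least $5\sigma/\sqrt\tau$ to this expression. If $\sigma<16$, then $5\sigma/\sqrt\tau\le80\cdot2^{-J}$. In all cases the integral is at least $-560\cdot2^{-J}\ge-c/2$. The mass of (5.4) is at least $\sqrt\kappa$, so its normalization $\nu$ satisfies

$$
\int\log|1-\sigma/\theta|\,d\nu(\theta)\ge-\frac c{2\sqrt\kappa},\qquad\sigma\notin\Omega_j. \tag{5.5}
$$

Draw $\theta_1,\dots,\theta_k$ from $\nu$, independently of each other and of $\sigma$, and take

$$
A=\mathrm{diag}(\theta_1,\dots,\theta_k,1),\qquad B=e_{k+1},\qquad f=[1;\dots;1;\sqrt k\,].
$$

Almost surely the $\theta_i$ are distinct. Then $\ell=k$ and $\|r_k\|/\|r_0\|=2^{-1/2}\prod_i|1-\sigma/\theta_i|$.

For $\sigma\ge2\kappa$, the event in the statement is impossible once $k$ is large. For $\sigma\le2\kappa$, the variance of $\log|1-\sigma/\theta_i|$ is bounded uniformly in $\sigma$ and $j$, by Hölder's inequality and the fact that arcsine densities lie in $L^{3/2}$. Now use (5.5) and Chebyshev's inequality. For large $k$ and every $\sigma\notin\Omega_j$, the event has probability at most $1/L$ with respect to the $\theta_i$.

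By Fubini's theorem, some choice of distinct $\theta_i$ makes the probability with respect to $\sigma$ at most $(J+2)/L\le2(J+2)/\log_4\kappa$. □

## 6. The bordered system

By Proposition 4.3, scalar scaling alone cannot give (1.3) with a constant depending only on the spectral bounds. The obstacle is that the quantity minimized by PCG does not involve $\phi_k(\sigma)$. We can make it do so by appending the decoupled equation $\sigma x_{n+1}=\|f\|$. That is, we use the data

$$
\hat A=\begin{bmatrix}A&0\\0&\sigma\end{bmatrix},\qquad
\hat B=\begin{bmatrix}B\\0\end{bmatrix},\qquad
\hat f=\begin{bmatrix}f\\ \|f\|\end{bmatrix}. \tag{6.1}
$$

The preconditioner (1.2) gains only one diagonal entry, so the extra work is $O(1)$ per step. The proof below uses an inner product built from the difference between $A$ and its preconditioner, a device familiar from Bramble and Pasciak [4].

**Proposition 6.1.** *Consider an admissible problem and let $\sigma\ge2b-a$. Apply PCG with scaling $\sigma$ to (6.1), and let $\tilde r_k$ be the residual in (1.1) after the added unknown is discarded. Then, for $1\le k\le\ell+1$,*

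$$
\|\tilde r_k\|\le\sqrt{2\sigma}\,\|x-x_{k-1}\|_A\le2\sqrt{\frac{2\sigma}\alpha}\;q^{k-1}\|f\|, \tag{6.2}
$$

*where $x_{k-1}$ is the first block of the iterate for the original problem. The method stops only at the exact solution. In particular, if $A$ is positive definite and $\sigma=2\|A\|$, then*

$$
\|\tilde r_k\|\le4\sqrt{\|A\|/\alpha}\;q^{k-1}\|f\|.
$$

*Proof.* The reduced data of (6.1) are $\hat H=\mathrm{diag}(H,\sigma)$ and $\hat u=[u;\|f\|]$. Since $\sigma>b$, CG for these data terminates at step $\ell+1$. Let $\phi$ be its residual polynomial at step $k$. The matrix $G$ of the bordered problem is $\mathrm{diag}(G,\sigma)$, so Lemma 2.1 gives $\tilde r_k=[\phi(G)f;0]$.

The matrix $N=\sigma I-A$ is positive definite, with condition number at most $(\sigma-a)/(\sigma-b)\le2$. The matrix $R=NZ(Z^TNZ)^{-1}Z^T$ is idempotent and $N^{-1}R$ is symmetric. Hence $R$ is an orthogonal projector in the $N^{-1}$ inner product. Formula (2.2) can be rewritten as

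$$
\phi(G)f=\phi(\sigma)(I-R)f+RZ\phi(H)u.
$$

The two terms are orthogonal in that inner product, so

$$
\|\phi(G)f\|_{N^{-1}}^2\le\phi(\sigma)^2\|f\|_{N^{-1}}^2+\|Z\phi(H)u\|_{N^{-1}}^2.
$$

Returning to the 2-norm and using $\|\hat H\|=\sigma$, we find

$$
\|\tilde r_k\|^2\le2\big(\phi(\sigma)^2\|f\|^2+\|\phi(H)u\|^2\big)
=2\|\phi(\hat H)\hat u\|^2\le2\sigma\|\phi(\hat H)\hat u\|_{\hat H^{-1}}^2.
$$

Compare $\phi$ with $(1-\lambda/\sigma)\phi_{k-1}(\lambda)$ in the minimization property. The linear factor vanishes at $\sigma$ and lies in $(0,1)$ on $[\alpha,\beta]$. Therefore

$$
\|\phi(\hat H)\hat u\|_{\hat H^{-1}}\le\|\phi_{k-1}(H)u\|_{H^{-1}}=\|x-x_{k-1}\|_A.
$$

The standard CG estimate [9] bounds the last quantity by $2q^{k-1}\|u\|_{H^{-1}}\le2q^{k-1}\|f\|/\sqrt\alpha$. This proves (6.2). Since $x_\ell=x$, it also gives $\tilde r_{\ell+1}=0$. For the last assertion, note that the spectrum of $\sigma I-A$ then lies in $[\|A\|,2\|A\|]$, so the same proof applies. □

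The first inequality in (6.2) holds problem by problem. Any bound on the energy error of CG in the null space, including superlinear and clustering bounds, therefore carries over to the full residual with a delay of one step.

## 7. Conclusions

For given spectral bounds, we have found the exact worst-case residual of PCG with the indefinite preconditioner, at every step and for every scalar scaling. Convergence is guaranteed precisely when $\sigma<2\alpha$. Placing $\sigma$ in $[\alpha,\beta]$ is in general neither necessary nor sufficient, and no fixed scaling improves on the steepest descent factor.

The square-root dependence on $\kappa$ can nevertheless be obtained with the same recurrence. Random scalings give it in geometric mean, or with a success probability of optimal order. One additional unknown and a large enough $\sigma$ give it deterministically. By the equivalence established in [13], the same results hold for simplified BiCG with right preconditioning.

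We do not claim that these variants are faster than projected CG with residual update [7]. All our statements concern exact arithmetic, and a rounding error analysis of the bordered iteration remains to be done.

## References

[1] J. M. Altschuler and P. A. Parrilo, *Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule*, arXiv:2412.05790, 2024.

[2] N. Aronszajn and W. F. Donoghue, *On exponential representations of analytic functions in the upper half-plane with positive imaginary part*, J. Analyse Math., 5 (1956/57), pp. 321–388.

[3] M. Benzi, G. H. Golub, and J. Liesen, *Numerical solution of saddle point problems*, Acta Numer., 14 (2005), pp. 1–137.

[4] J. H. Bramble and J. E. Pasciak, *A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems*, Math. Comp., 50 (1988), pp. 1–17.

[5] D. di Serafino and D. Orban, *Constraint-preconditioned Krylov solvers for regularized saddle-point systems*, SIAM J. Sci. Comput., 43 (2021), pp. A1001–A1026.

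[6] H. S. Dollar, N. I. M. Gould, W. H. A. Schilders, and A. J. Wathen, *Implicit-factorization preconditioning and iterative solvers for regularized saddle-point systems*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 170–189.

[7] N. I. M. Gould, M. E. Hribar, and J. Nocedal, *On the solution of equality constrained quadratic programming problems arising in optimization*, SIAM J. Sci. Comput., 23 (2001), pp. 1376–1395.

[8] N. I. M. Gould, D. Orban, and T. Rees, *Projected Krylov methods for saddle-point systems*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 1329–1343.

[9] A. Greenbaum, *Iterative Methods for Solving Linear Systems*, SIAM, Philadelphia, 1997.

[10] Z. Kalousek, *Steepest descent method with random step lengths*, Found. Comput. Math., 17 (2017), pp. 359–422.

[11] C. Keller, N. I. M. Gould, and A. J. Wathen, *Constraint preconditioning for indefinite linear systems*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1300–1317.

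[12] L. Lukšan and J. Vlček, *Indefinitely preconditioned inexact Newton method for large sparse equality constrained non-linear programming problems*, Numer. Linear Algebra Appl., 5 (1998), pp. 219–247.

[13] M. Rozložník and V. Simoncini, *Short-term recurrences for indefinite preconditioning of saddle point problems*, Research Report 2000-08, Seminar für Angewandte Mathematik, ETH Zürich, 2000. A later version appeared as *Krylov subspace methods for saddle point problems with indefinite preconditioning*, SIAM J. Matrix Anal. Appl., 24 (2002), pp. 368–391. Our citations and comments refer to the report.

[14] D. S. Scott, *How to make the Lanczos algorithm converge slowly*, Math. Comp., 33 (1979), pp. 239–247.
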